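# Packing arborescences that are almost independent in a third matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Cs. Király and Szigeti characterized packings of arborescences subject to two matroids, one on the root arcs and one that is a direct sum over the in-stars. We add an arbitrary third matroid on the non-root arcs, which makes the problem NP-hard. For matroid-based packings of rank $k$, we show that a natural necessary condition yields a packing that obeys the first two matroids exactly and obeys the third after at most $k+1$ outgoing arcs are discarded at each vertex. For no $k$ can $k+1$ be replaced by $k-1$. The theorem extends to reachability-based packings if the third matroid involves only arcs whose two ends require the same rank, and it fails without this assumption. The proof is topological and does not give a polynomial construction in general.

## 1 Introduction

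We work in a **rooted digraph** $D=(V+s,A)$ with root $s$. An **$s$-arborescence** is a tree containing $s$ and directed away from it, and a **packing** is a family of arc-disjoint $s$-arborescences.

Edmonds [9] characterized the digraphs that have a packing of $k$ spanning $s$-arborescences. Frank [10] (see also Bernáth and T. Király [6]) considered *matroid-restricted* packings, in which the arcs used at each vertex $v$ must be independent in a matroid on the arcs entering $v$. Durand de Gevigney, Nguyen and Szigeti [8] introduced *matroid-based* packings, in which every vertex must be reached from a base of a matroid on the root arcs. Cs. Király and Szigeti [13] imposed both constraints, also in the more general *reachability-based* setting. With Tanigawa [14] they later reduced that problem to matroid intersection.

The restricting matroid in [13] is a direct sum over the in-stars. We ask what remains of the theorem if the vertices also restrict the arcs that *leave* them or, more generally, if a further matroid is given on the arcs. One spanning arborescence with rank-one matroids on the out-stars is a Hamiltonian path, so an exact characterization cannot be expected. The question is whether the error can be limited to a bounded number of arcs at each vertex, independently of the size of the digraph and the rank of the new matroid.

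The closest results concern degree bounds. Bansal, Khandekar and Nagarajan [3] satisfy numerical out-degree bounds up to an additive constant, for arborescences and for intersecting supermodular requirements. Applied class by class to a partition matroid, such a result loses a constant in every class, and hence an unbounded amount at a vertex. Zenklusen [18] overcame this difficulty for one spanning tree of an undirected graph, with an error of eight edges per vertex. For general intersections of matroids, Linhares, Olver, Swamy and Zenklusen [15] keep one matroid exact and violate the others by constant *factors*. These three results are algorithmic. We know of no earlier additive bound for packings of arborescences with matroids on all the out-stars.

We show that, for matroid-based packings of rank $k$ and any third matroid on the non-root arcs, the natural subpartition condition is sufficient up to $k+1$ outgoing arcs per vertex. Vertices that lie on no directed cycle incur no error. The bound is within one of the best possible for this condition. Moreover, in contrast with numerical degree bounds, no polynomially checkable necessary condition can guarantee an error $o(k)$ unless P = NP. For reachability-based packings, the theorem holds if the third matroid avoids the arcs along which the required rank increases. Otherwise it fails already in acyclic digraphs with a root matroid of rank two.

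The proof applies a theorem of Aharoni and Berger [1] to the complex of arc sets that a packing can avoid. As in the work of Bérczi, Chandrasekaran, T. Király and Szabo [5], the matroid to which it is applied is the dual of a matroid union. The main step is to bound the connectivity of the complex, which we do by counting tight cuts of a polyhedron. Related links between polyhedra and topology appear in [2, 4].

## 2 Definitions

Parallel arcs are allowed, loops are not, and no arc enters $s$. For $X\subseteq V$, let $\partial(X)$ be the set of arcs entering $X$, and let $\partial_s(X)$ be the set of those with tail $s$. Thus $\partial(V)$ is the set of **root arcs**. Let $P(X)$ be the set of vertices of $V$ from which $X$ is reachable. A **subpartition** is a family of disjoint nonempty sets.

For matroids we refer to [17]. An element $e\in F$ is a **bridge** of $F$ if $r(F-e)<r(F)$, and $F$ is **cyclic** if it has no bridge. The independent sets of the **union** of two matroids with rank functions $r,r'$ are the unions of an independent set of each. The rank of $F$ in the union is
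$$\min_{F'\subseteq F}\big(|F-F'|+r(F')+r'(F')\big).\tag{1}$$

Throughout, $\mathcal M_1=(\partial(V),r_1)$ is a matroid and $\mathcal M_2=(A,r_2)$ is a direct sum of matroids on the sets $\partial(v)$, $v\in V$. Put
$$p(X)=r_1(\partial_s(P(X))).$$
A packing of $s$-arborescences, each with one root arc, is **feasible** if

- its arc set is independent in $\mathcal M_2$, and
- for every $v\in V$, the root arcs of the arborescences containing $v$ form an independent set of $\mathcal M_1$ of size $p(v)$.

These are the $\mathcal M_1$-reachability-based $\mathcal M_2$-restricted packings of [13], with the arborescences split at $s$. If every vertex receives a base of $\mathcal M_1$, the packing is **$\mathcal M_1$-based**.

An arc $uv$ is a **level arc** if $u\neq s$ and $p(u)=p(v)$. Let $L$ be the set of level arcs. Every arc inside a strong component is level. For a root arc $a$ put $\sigma(a)=\{a\}$, and for any other arc $a=uv$ put $\sigma(a)=\partial_s(P(u))$. For $R\subseteq A-L$, define
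$$\sigma(R)=\bigcup_{a\in R}\sigma(a),\qquad \bar r_1(R)=r_1(\sigma(R)).$$
The function $\bar r_1$ is monotone and submodular.

Let $\mathcal M_3$ be a matroid on a subset of $A$, and let $c$ be a number or a function on $V+s$. A packing has **excess at most $c$** if one can discard at most $c(u)$ arcs leaving each vertex $u$ so that its remaining arcs in the ground set of $\mathcal M_3$ are independent. A packing of excess $0$ is **$\mathcal M_3$-independent**.

A **complex** $\Delta$ is a nonempty family of subsets of a finite set that is closed under taking subsets. Write $\Delta[F]=\{G\in\Delta:G\subseteq F\}$. We write $\eta(\Delta)\ge q$ if the geometric realization of $\Delta$ is $(q-2)$-connected. For $q=1$ this means that it is nonempty, and for $q\le0$ it is no condition.

## 3 Results

We rely on three earlier theorems.

**Theorem 3.1** ([9]). *There is a packing of $k$ spanning $s$-arborescences in $D$ if and only if $|\partial(X)|\ge k$ for every nonempty $X\subseteq V$.*

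**Theorem 3.2** ([13, Theorems 3.6 and 6.2]). *A feasible packing exists if and only if*
$$r_1(R)+r_2(\partial(X)-R)\ge p(X)\quad\text{for all }X\subseteq V,\ R\subseteq\partial_s(X).\tag{2}$$
*If one exists, it can be found in polynomial time.*

The next statement is [1, Theorem 4.5] applied to the dual of $\mathcal N$, whose flats are the complements of the cyclic sets of $\mathcal N$.

**Theorem 3.3** ([1]). *Let $\mathcal N$ be a matroid and $\Delta$ a complex on the same ground set. If $\eta(\Delta[F])\ge|F|-r_{\mathcal N}(F)$ for every cyclic set $F$ of $\mathcal N$, then $\Delta$ contains the complement of a base of $\mathcal N$.*

Our main result is the following.

**Theorem 3.4.** *Let $\mathcal M_3=(L,r_3)$ be an arbitrary matroid on the level arcs. If an $\mathcal M_3$-independent feasible packing exists, then*
$$r_3(F)+\sum_{X\in\mathcal P}\Big(\bar r_1(R\cap\partial(X))+r_2\big(\partial(X)-(R\cup F)\big)\Big)\ge\sum_{X\in\mathcal P}p(X)\tag{3}$$
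*for every subpartition $\mathcal P$ of $V$, every $F\subseteq L$ and every $R\subseteq A-L$. Conversely, if (3) holds, then there is a feasible packing of excess at most $c$, where*
$$c(u)=\begin{cases}p(u)+1&\text{if $u$ lies on a directed cycle,}\\0&\text{otherwise.}\end{cases}\tag{4}$$

In particular, (3) is an exact characterization if every level arc whose tail lies on a directed cycle is a bridge of $\mathcal M_3$.

For matroid-based packings, all non-root arcs may be constrained.

**Corollary 3.5.** *Let $\mathcal M_1$ have rank $k$, and let $\mathcal M_3$ be a matroid on $A-\partial(V)$. Consider the condition*
$$r_3(F)+\sum_{X\in\mathcal P}\Big(r_1(R\cap\partial(X))+r_2\big(\partial(X)-(R\cup F)\big)\Big)\ge k|\mathcal P|\tag{5}$$
*for all subpartitions $\mathcal P$ of $V$, all $F\subseteq A-\partial(V)$ and all $R\subseteq\partial(V)$. It is necessary for an $\mathcal M_1$-based $\mathcal M_2$-restricted packing of excess $0$, and sufficient for one of excess at most $k+1$.*

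*Proof.* If an $\mathcal M_1$-based packing exists, then $p(v)=k$ for all $v$. The same follows from (5) with $\mathcal P=\{P(v)\}$, $R=\partial(V)$ and $F=\emptyset$. In either case $L=A-\partial(V)$, and (5) is (3). ∎

For spanning arborescences, the root arcs may be constrained as well.

**Corollary 3.6.** *Let $\mathcal M_3$ be a matroid on $A$. The condition*
$$r_3(F)+\sum_{X\in\mathcal P}r_2(\partial(X)-F)\ge k|\mathcal P|\quad\text{for all subpartitions $\mathcal P$ of $V$ and all }F\subseteq A\tag{6}$$
*is necessary for an $\mathcal M_2$-restricted packing of $k$ spanning $s$-arborescences of excess $0$, and sufficient for one of excess at most $k+1$.*

*Proof.* Add a new root with $k$ arcs to $s$, and make these arcs free in both $\mathcal M_1$ and $\mathcal M_2$. A set containing $s$ contributes at least $k$ to the sum in (5), so (5) is equivalent to (6). Apply Corollary 3.5. ∎

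In both corollaries, no arc is discarded at a vertex that lies on no directed cycle. If $\mathcal M_3$ is a direct sum over the out-stars, they say that each of these matroids is violated by at most $k+1$ arcs in total.

The next theorem shows how little room there is for improvement.

**Theorem 3.7.**

*(a) For every $k\ge1$ there is an instance satisfying (6) in which no packing of $k$ spanning $s$-arborescences has excess at most $k-1$. In it, $\mathcal M_2$ is free and $\mathcal M_3$ is a direct sum of uniform matroids on the out-stars.*

*(b) For every $n$ there is an acyclic instance, with $\mathcal M_1$ of rank two and $\mathcal M_3$ a matroid on $A-\partial(V)$ that is a direct sum over the out-stars, in which (3) holds for all $F\subseteq A-\partial(V)$ but no feasible packing has excess at most $n$.*

## 4 Preliminaries

It is convenient to treat a vertex set and a choice of arcs as one set. A **cut** is a set $C\subseteq V\cup A$ such that $C\cap V$ is a nonempty subset of a strong component and every arc of $C$ has its head in $C$. Define
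$$\begin{aligned}
R(C)&=C\cap(A-L),\\
Y(C)&=\{a\in C\cap L:\text{ the tail of $a$ is not in }C\},\\
Z(C)&=\{a\in A-C:\text{ the head of $a$ is in }C\}.
\end{aligned}$$
All arcs of $R(C)\cup Y(C)$ enter $C\cap V$. Put
$$p(C)=p(C\cap V),\qquad b(C)=\bar r_1(R(C))+r_2(Z(C)),\qquad d(C)=p(C)-b(C).$$
Then $d(C)\le p(C)$, and $p(C)=p(v)$ for every vertex $v\in C$. For $F\subseteq L$, an **$F$-cut** is a cut with $Y(C)\subseteq F$.

The first lemma is a variant of [13, Lemma 4.1].

**Lemma 4.1.** *(a) If two cuts $C,C'$ intersect, then $C\cap C'$ and $C\cup C'$ are cuts, and*
$$d(C)+d(C')\le d(C\cap C')+d(C\cup C'),\tag{7}$$
$$\chi_{Y(C)}+\chi_{Y(C')}\ge\chi_{Y(C\cap C')}+\chi_{Y(C\cup C')}.\tag{8}$$

*(b) Let $C_1,\dots,C_m$, $m\ge1$, be disjoint cuts in the same strong component, and let $k=p(C_1)$. Their union $C'$ is a cut with $Y(C')\subseteq\bigcup_iY(C_i)$ and $d(C')\ge\sum_id(C_i)-k(m-1)$.*

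*Proof.* (a) The two cuts share a vertex, since a common arc has its head in both. So all four sets are cuts with the same value of $p$.

The term $\bar r_1(R(\cdot))$ is submodular. We treat $r_2(Z(\cdot))$ separately on each $\partial(v)$. If $v\in C\cap C'$, then on $\partial(v)$ the sets $Z(C\cap C')$ and $Z(C\cup C')$ are the union and the intersection of $Z(C)$ and $Z(C')$, and submodularity of $r_2$ applies. If $v\in C-C'$, then $C'$ contains no arc of $\partial(v)$. On $\partial(v)$ we then have $Z(C\cup C')=Z(C)$, and the other two sets are empty. The case $v\in C'-C$ is symmetric. This proves (7).

For a level arc $a$ with tail $u$, we have $a\in Y(C)$ exactly when $a\in C$ and $u\notin C$. The indicator of this event is submodular in $C$, which gives (8).

(b) We have $R(C')=\bigcup_i R(C_i)$ and $Z(C')=\bigcup_i Z(C_i)$, so $b(C')\le\sum_i b(C_i)$. The inclusion for $Y(C')$ is immediate. ∎

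**Lemma 4.2.** *Let $B$ be the arc set of a feasible packing. For $X\subseteq V$ and $R\subseteq A-L$,*
$$p(X)\le\bar r_1(R\cap\partial(X))+|(B\cap\partial(X))-R|.\tag{9}$$
*Consequently, $|B\cap Y(C)|\ge d(C)$ for every cut $C$.*

*Proof.* The root arcs of the arborescences that meet $X$ span $\partial_s(P(v))$ for each $v\in X$, so their rank is at least $p(X)$. In each of these arborescences choose an arc $a\in\partial(X)$. If $a\in R$, then the root arc of the arborescence belongs to $\sigma(R\cap\partial(X))$. The other chosen arcs are distinct elements of $(B\cap\partial(X))-R$. This proves (9).

For a cut $C$, apply (9) to $X=C\cap V$ and $R=R(C)$. We have $\partial(X)-R\subseteq Y(C)\cup Z(C)$ and $|B\cap Z(C)|\le r_2(Z(C))$, and the second assertion follows. ∎

The next proof treats the strong components one at a time, an approach used in [11].

**Lemma 4.3.** *Let $G\subseteq L$. Some feasible packing of $D$ avoids $G$ if and only if $d(C)\le0$ for every $G$-cut $C$.*

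*Proof.* Necessity follows from Lemma 4.2. For sufficiency, turn the arcs of $G$ into loops of $\mathcal M_2$. The new rank function is $r_2'(Z)=r_2(Z-G)$, and by Theorem 3.2 it is enough to verify (2) for $r_2'$.

Let $X\subseteq V$ and $R\subseteq\partial_s(X)$. Let $X_1,\dots,X_m$ be the nonempty intersections of $X$ with the strong components, in topological order. Let $E_i$ be the set of arcs of $\partial(X)-R$ with head in $X_i$. Put $S_0=R$ and $S_i=S_{i-1}\cup\partial_s(P(X_i))$. We claim that
$$r_1(S_i)-r_1(S_{i-1})\le r_2'(E_i).\tag{10}$$

Let $R_i=\partial(X_i)-E_i$. Every arc of $R_i$ belongs to $R$ or has its tail in some $X_j$ with $j<i$. If $R_i$ contains a level arc $uv$, then $\partial_s(P(u))\subseteq S_{i-1}$ spans $\partial_s(P(X_i))$, and the left side of (10) is zero.

Otherwise let $C$ consist of $X_i$, the arcs with both ends in $X_i$, and the arcs of $R_i\cup(G\cap E_i)$. This is a $G$-cut with $R(C)=R_i$ and $Z(C)=E_i-G$. Also $\sigma(R_i)\subseteq S_{i-1}\cap\partial_s(P(X_i))$. By submodularity and $d(C)\le0$,
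$$r_1(S_i)-r_1(S_{i-1})\le p(X_i)-\bar r_1(R_i)\le r_2'(E_i).$$

Since $r_2'$ is additive over the in-stars, summing (10) gives $p(X)-r_1(R)\le r_2'(\partial(X)-R)$. ∎

The last lemma turns the dimension of faces into connectivity. It uses the bounded faces of a polyhedron, as does the hull complex of Bayer and Sturmfels [4].

**Lemma 4.4.** *Let $Q\subseteq\mathbb R_{\ge0}^F$ be a nonempty polyhedron, and let $\Delta(Q)$ be the complex of sets $G\subseteq F$ on which some point of $Q$ vanishes. If every face of $Q$ that contains a strictly positive point has dimension at least $q$, then $\eta(\Delta(Q))\ge q$.*

*Proof.* Assume $q\ge1$. For a nonempty face $\Phi$ of $Q$, let $\Phi^b$ be the union of its bounded faces. This set is contractible. Indeed, an unbounded pointed polyhedron is homeomorphic to a closed half-space, so it strongly deformation retracts onto its relative boundary. We can therefore remove the unbounded faces of $\Phi$ in order of decreasing dimension.

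For $e\in F$, let $Q_e$ be the possibly empty face $\{x\in Q:x_e=0\}$. For nonempty $G\subseteq F$, the set $\bigcap_{e\in G}Q_e^b$ is contractible if $G\in\Delta(Q)$ and empty otherwise. By the nerve theorem [7], $\Delta(Q)$ is homotopy equivalent to $\bigcup_eQ_e^b$.

By convexity, a face with no strictly positive point lies in some $Q_e$. Hence the subcomplex $\bigcup_eQ_e^b$ contains the $(q-1)$-skeleton of the contractible polytopal complex $Q^b$. It is therefore $(q-2)$-connected. ∎

## 5 The proofs

### 5.1 Proof of Theorem 3.4

**Necessity:** Let $B$ be the arc set of a feasible packing. As $B$ is independent in $\mathcal M_2$,
$$|(B\cap\partial(X))-R|\le|B\cap F\cap\partial(X)|+r_2\big(\partial(X)-(R\cup F)\big).$$
The sets $\partial(X)$, $X\in\mathcal P$, are disjoint. Summing (9) thus gives (3) with $|B\cap F|$ in place of $r_3(F)$. If the packing is $\mathcal M_3$-independent, then $|B\cap F|\le r_3(F)$.

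**Sufficiency:** We use (3) only through the following consequence:
$$\sum_{i=1}^m d(C_i)\le r_3(F)\quad\text{for all $F\subseteq L$ and all disjoint $F$-cuts }C_1,\dots,C_m.\tag{11}$$
To obtain it, take the sets $X_i=C_i\cap V$ as $\mathcal P$ and put $R=\bigcup_i R(C_i)$. Then $R\cap\partial(X_i)=R(C_i)$ and $\partial(X_i)-(R\cup F)\subseteq Z(C_i)$.

Let
$$\Delta=\{G\subseteq L:\text{ some feasible packing avoids }G\}.$$
By Lemma 4.3 and (11) with $F=\emptyset$, we have $\emptyset\in\Delta$, so $\Delta$ is a complex.

Let $\mathcal U$ be the partition matroid on $L$ that allows at most $c(u)$ arcs leaving each vertex $u$. Let $\mathcal N$ be the union of $\mathcal M_3$ and $\mathcal U$. A packing has excess at most $c$ exactly when its level arcs are independent in $\mathcal N$. So it suffices to find the complement of a base of $\mathcal N$ in $\Delta$, and we verify the hypothesis of Theorem 3.3.

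Fix a nonempty cyclic set $F$ of $\mathcal N$. Let $W$ be the set of vertices that lie on a directed cycle and are tails of arcs of $F$. Write $c(W)=\sum_{u\in W}c(u)$.

**Claim 5.1.** $r_{\mathcal N}(F)=r_3(F)+c(W)$.

*Proof.* If a minimizer $F'$ in (1) missed an arc of $F$, that arc would be a bridge of $F$ in $\mathcal N$. Hence $r_{\mathcal N}(F)=r_3(F)+r_{\mathcal U}(F)$. It follows from (1) that a bridge of $F$ in $\mathcal U$ would also be a bridge of $F$ in $\mathcal N$. Thus every tail $u$ of an arc of $F$ is the tail of more than $c(u)$ arcs of $F$, and $r_{\mathcal U}(F)=c(W)$. ∎

Consider the polyhedron
$$Q=\{x\in\mathbb R_{\ge0}^F:\ x(Y(C))\ge d(C)\text{ for every $F$-cut }C\}.$$
By Lemma 4.2, $Q$ contains $\chi_{B\cap F}$ for the arc set $B$ of any feasible packing. Conversely, if a point of $Q$ vanishes on $G\subseteq F$, then $G\in\Delta$ by Lemma 4.3. Hence $Q\neq\emptyset$ and $\Delta(Q)=\Delta[F]$.

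Fix a strictly positive $x\in Q$, and call an $F$-cut **tight** if $x(Y(C))=d(C)$. Let $H$ be the linear span of the vectors $\chi_{Y(C)}$ of the tight cuts. The smallest face of $Q$ containing $x$ has dimension $|F|-\dim H$. By Lemma 4.4 and Claim 5.1, it remains to prove
$$\dim H\le r_3(F)+c(W).\tag{12}$$

The first step is the standard uncrossing argument (see [12]).

**Claim 5.2.** *There is a laminar family $\mathcal L$ of tight cuts whose vectors $\chi_{Y(C)}$ form a basis of $H$.*

*Proof.* Let $C,C'$ be intersecting tight cuts. By (8), their intersection and union are $F$-cuts. By (7) and (8), both are tight, and since $x$ is strictly positive, (8) holds with equality.

Say that two sets cross if they intersect and neither contains the other. Take a maximal laminar family of tight cuts, and suppose its vectors do not span $H$. Among the tight cuts whose vectors lie outside their span, choose $C$ crossing the fewest members. By maximality, $C$ crosses some member $C'$. Both $C\cap C'$ and $C\cup C'$ cross fewer members than $C$ does, so their vectors lie in the span. Equality in (8) now gives a contradiction. So the vectors span $H$, and we choose a basis among them. ∎

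Every $C\in\mathcal L$ has $Y(C)\ne\emptyset$, so $d(C)$ is an integer with $1\le d(C)\le p(C)$. If an arc of $F$ has both ends in a cut, then it lies in a strong component and its tail is in $W$. Hence every $F$-cut satisfies
$$Y(C)=\{a\in C\cap F:\text{ the tail of $a$ is not in }C\cap W\}.\tag{13}$$

We charge the members of $\mathcal L$ that avoid $W$ to $\mathcal M_3$, and the others to the vertices of $W$. Charging tight sets to constrained tails is in the spirit of [3].

**Claim 5.3.** *At most $r_3(F)$ members of $\mathcal L$ are disjoint from $W$.*

*Proof.* Let $C$ be such a member, and let $C_1,\dots,C_m$ be the maximal members properly contained in it. By (13), the sets $Y(C_i)=C_i\cap F$ are disjoint subsets of $Y(C)=C\cap F$. By linear independence they do not cover $Y(C)$. Positivity of $x$ and integrality of $d$ give $d(C)\ge1+\sum_i d(C_i)$.

By induction, $C$ contains at most $d(C)$ members of $\mathcal L$, itself included. Now apply (11) to the maximal members among those disjoint from $W$. ∎

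**Claim 5.4.** *At most $c(W)$ members of $\mathcal L$ meet $W$.*

*Proof.* Let $C\in\mathcal L$ meet $W$. Put $k=p(C)$ and $w(C)=|C\cap W|$. Let $n(C)$ be the number of members that are contained in $C$ and meet $W$. We prove by induction that
$$n(C)\le(k+1)(w(C)-1)+d(C).\tag{14}$$

Let $C_1,\dots,C_m$, $m\ge0$, be the maximal members that are properly contained in $C$ and meet $W$. Put $t=w(C)-\sum_i w(C_i)$. Since $n(C)=1+\sum_i n(C_i)$ and $p(C_i)=k$, the induction hypothesis reduces (14) to
$$1+\sum_{i=1}^md(C_i)\le(k+1)(t+m-1)+d(C).\tag{15}$$

**Case 1.** Suppose $t\ge1$. Then (15) follows from $d(C_i)\le k$ and $d(C)\ge1$.

**Case 2.** Suppose $t=0$, so that $m\ge1$. By Lemma 4.1(b), $C'=\bigcup_i C_i$ is an $F$-cut. As $C'\subseteq C$ and $C'\cap W=C\cap W$, equation (13) gives $Y(C')\subseteq Y(C)$. Therefore
$$d(C)=x(Y(C))\ge x(Y(C'))\ge d(C')\ge\sum_{i=1}^md(C_i)-k(m-1).\tag{16}$$
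If $m\ge2$, this implies (15). If $m=1$, then $Y(C_1)\ne Y(C)$ by linear independence. The first inequality in (16) is then strict, so $d(C)\ge d(C_1)+1$, which is (15).

This proves (14). Since $d(C)\le k$ and $c(u)=k+1$ for $u\in C\cap W$, we get $n(C)\le c(C\cap W)$. Summing over the maximal members that meet $W$ proves the claim. ∎

Claims 5.2–5.4 give (12), and Theorem 3.4 follows. ∎

### 5.2 Proof of Theorem 3.7

(a) Take vertices $u_0=s,u_1,\dots,u_{k+1}$ and $t_1,\dots,t_k$. Take $k$ parallel copies of each of the arcs
$$u_iu_{i+1}\ \ (0\le i\le k),\qquad u_{k+1}u_i\ \ (1\le i\le k),\qquad u_it_j\ \ (0\le i\le k,\ 1\le j\le k).$$
Let $\mathcal M_3$ be uniform of rank $k$ on the out-star of each of $u_0,\dots,u_k$, and free on that of $u_{k+1}$.

Every spanning arborescence contains a path $u_0u_1\dots u_{k+1}$ and an arc entering each $t_j$. So a packing of $k$ of them uses $k(2k+1)>(k+1)(2k-1)$ arcs with tails in $\{u_0,\dots,u_k\}$. One of these vertices is the tail of at least $2k$ arcs, and at least $k$ of them must be discarded.

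We now check (6). Its left side does not increase if we remove a bridge of $F$ from $F$, or add an arc spanned by $F$ in $\mathcal M_3$. So we may assume that $F$ is the union of the out-stars of a set $U\subseteq\{u_0,\dots,u_k\}$, and $r_3(F)=k|U|$.

Call $X\in\mathcal P$ *bad* if $\partial(X)\subseteq F$. Every other member contributes at least $k$, so we must show that at most $|U|$ members are bad. If $U=\emptyset$, none is bad. A bad set containing some $u_i$ contains $u_{k+1}$, so there is at most one such set. A bad subset of $\{t_1,\dots,t_k\}$ exists only if $|U|=k+1$, and there are at most $k$ of these. This proves (6).

(b) Take two root arcs $sw_1,sw_2$, free in $\mathcal M_1$ and in $\mathcal M_2$, and $2n+1$ disjoint pairs $v,v'$ of further vertices. The vertex $v$ is entered by arcs $e_1,e_4$ from $w_1$ and $e_2,e_3$ from $w_2$. In $\mathcal M_2$, allow one arc from each of $\{e_1,e_2\}$ and $\{e_3,e_4\}$. Treat $v'$ in the same way, with arcs $e_i'$. A feasible packing amounts to a choice of $\{e_1,e_3\}$ or $\{e_2,e_4\}$ at each $v$, and likewise at each $v'$.

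In $\mathcal M_3$, allow one arc from each of
$$\{e_1,e_1'\},\quad\{e_4,e_4'\},\quad\{e_2,e_3'\},\quad\{e_3,e_2'\}.$$
Each of the four joint choices at $v,v'$ contains one of these classes. So at least $2n+1$ arcs must be discarded at $w_1$ and $w_2$ together.

On the other hand, two feasible packings with opposite choices partition the non-root arcs. For any $F\subseteq A-\partial(V)$, one of them has at most $|F|/2\le r_3(F)$ arcs in $F$. The necessity argument of Section 5.1, applied to that packing, gives (3). ∎

## 6 Algorithmic aspects

We assume that the matroids are given by rank oracles. Theorem 3.3 does not provide an efficient algorithm, but the existence of the packing can be certified by linear programming.

**Theorem 6.1.** *In the setting of Theorem 3.4, a polynomial algorithm correctly reports one of the following:*

- *no $\mathcal M_3$-independent feasible packing exists;*
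- *a feasible packing of excess at most $c$ exists, with $c$ as in (4).*

*If every level arc whose tail lies on a directed cycle is a bridge of $\mathcal M_3$, then an $\mathcal M_3$-independent feasible packing can be found in polynomial time whenever one exists.*

*Proof.* Consider the system
$$x\in\mathbb R^L_{\ge0},\qquad x(F)\le r_3(F)\ \ (F\subseteq L),\qquad x(Y(C))\ge d(C)\ \ (C\text{ a cut}).\tag{17}$$
The cuts containing a fixed vertex form an explicitly described lattice of sets, on which $x(Y(C))-d(C)$ is submodular by Lemma 4.1. So both families of inequalities can be separated by submodular function minimization, and the ellipsoid method decides whether (17) is solvable [17].

By Lemma 4.2, an $\mathcal M_3$-independent feasible packing gives a solution. Conversely, a solution implies (11), because disjoint cuts have disjoint sets $Y(C)$. The sufficiency proof used nothing else. This proves the first assertion.

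Under the additional assumption only bridges are discarded, so the test is exact. Go through the level arcs, and turn an arc into a loop of $\mathcal M_2$ whenever the answer stays positive. Each level arc that was not turned into a loop belongs to every $\mathcal M_3$-independent feasible packing of the final instance. These arcs therefore form an independent set of $\mathcal M_3$, and the algorithm of Theorem 3.2 finishes the task. ∎

The gap between the two answers in Theorem 6.1 must grow linearly with the rank, unless P = NP.

**Theorem 6.2.** *There is an $\varepsilon>0$ such that, with $k$ part of the input, it is NP-hard to distinguish between the following cases:*

- *some packing of $k$ spanning $s$-arborescences has excess $0$;*
- *no such packing has excess at most $\varepsilon k$.*

*This holds even if $\mathcal M_3$ is the direct sum of partition matroids on two out-stars and a free matroid.*

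*Proof.* Let $\mathcal T\subseteq I_1\times I_2\times I_3$ be an instance of three-dimensional matching with $|I_j|=k$, in which every element occurs in a triple. By Petrank [16], for some $\delta>0$ it is NP-hard to distinguish instances with a perfect matching from those with no matching of size at least $(1-\delta)k$.

Let $V=\{u\}\cup\mathcal T\cup I_3$. For each triple $t$, take an arc $e_t=st$, an arc $f_t=ut$, another $k-1$ arcs $ut$, and an arc from $t$ to its third coordinate. For each $\ell\in I_3$, take $k$ arcs $u\ell$ and one arc $\ell u$. A set is independent in $\mathcal M_3$ if

- for each $i\in I_1$, it contains at most one arc $e_t$ with $i\in t$, and
- for each $j\in I_2$, it omits at least one arc $f_t$ with $j\in t$.

Suppose $\mathcal S$ is a perfect matching. Delete $e_t$ for $t\notin\mathcal S$ and $f_t$ for $t\in\mathcal S$. The remaining arcs are independent and contain $k$ arc-disjoint paths from $s$ to $u$. Every other vertex of $V$ is entered by $k$ arcs from $\{s,u\}$. Theorem 3.1 gives a packing of excess $0$.

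Conversely, take a packing of excess at most $h$, and let $\mathcal S$ be the set of triples $t$ for which it uses $e_t$. Each arc $\ell u$ is used, and in its arborescence the path to $u$ has the form $s,t,\ell,u$. So $\mathcal S$ covers $I_3$. For $t\notin\mathcal S$ the arc $f_t$ must be used. Each element of $I_2$ missed by $\mathcal S$ therefore forces a discarded arc at $u$, and at most $h$ elements are missed.

Removing at most $h$ triples from $\mathcal S$ leaves a set $\mathcal S'$ with distinct first coordinates, so $|\mathcal S'|\le k$. It has a subset of size at least $k-2h$ with distinct second coordinates, and a subset of size at least $k-h$ with distinct third coordinates. The intersection of these subsets is a matching of size at least $k-3h$. Take $\varepsilon=\delta/3$. ∎

## 7 Concluding remarks

### 7.1 Rank one

In rank one, a change of the right-hand sides of $Q$ gives a bound that matches Theorem 3.7(a).

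**Proposition 7.1.** *If $p(v)=1$ for every $v\in V$, then Theorem 3.4 holds with $c(u)=1$ for the vertices on directed cycles.*

*Proof.* Follow Section 5.1, but define $Q$ by $x\ge0$ and
$$x(Y(C))\ge3^{|C\cap W|}\quad\text{for all $F$-cuts $C$ with }d(C)=1.$$
By Lemma 4.3 we still have $\Delta(Q)=\Delta[F]$, since for $G\in\Delta[F]$ a large multiple of $\chi_{F-G}$ lies in $Q$.

By (7), the intersection and union of two intersecting cuts with $d=1$ also have $d=1$. The new right-hand side is supermodular, so Claim 5.2 holds for the new tight cuts. Claim 5.3 is unchanged, because the right-hand side equals $d$ on the cuts that avoid $W$.

Case 2 of Claim 5.4 can no longer occur. There Lemma 4.1(b) gives $d(C')=1$, so
$$3^{w(C)}\le x(Y(C'))\le\sum_i3^{w(C_i)}.$$
This forces $m=1$. Then $x(Y(C_1))=x(Y(C))$, although $Y(C_1)\subsetneq Y(C)$ and $x$ is strictly positive. Hence every member of $\mathcal L$ that meets $W$ is the smallest member containing some vertex of $W$, and there are at most $|W|$ such members. ∎

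### 7.2 Open questions

The least excess guaranteed by (6) is $1$ for $k=1$, and it is $k$ or $k+1$ for every $k\ge2$. We do not know which of the two values is correct. We also do not know whether the packing of Corollary 3.6, or any packing of excess $O(k)$ under the same condition, can be constructed in polynomial time.
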